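# U-statistics on network-structured data with weights of both signs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known guarantees for weighted U-statistics on a bipartite network use nonnegative weights, and their effective sample size is proportional to the matching number $\nu$. We show that negative weights remove this barrier. The effective sample size for the variance becomes an electrical conductance, which is at least $\nu/3$, can be of order $\nu^2$, and is optimal among all estimators up to a constant. We also prove a concentration inequality whose exponent at deviation $t$ can be of order $\nu t$ in place of $\nu t^2$. For every graph, the resulting convex program is optimal among all weighted U-statistics, up to constants and one logarithmic factor in the exponent.

## 1. Introduction

Many datasets consist of interactions between two kinds of objects, such as viewers and films or buyers and products. Interactions that involve the same object are dependent. A large dataset may therefore carry much less information than its size suggests, and we would like to know how much it carries and how to extract it.

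Wang, Pelekis and Ramon (2015) studied this question for U-statistics (Hoeffding, 1948) of degree two whose data points are the edges of a bipartite graph. Their main result, Theorem 4 of that paper, bounds the variance and the tail of statistics with nonnegative, vertex-bounded weights. For the best such weights it gives variance at most $2\sigma^2/\nu$, and an upper deviation of at most $2M\sqrt{u/\nu}$ with probability $1-e^{-u}$. Here $\nu$ is the matching number, $\sigma^2$ is the variance of the kernel, and $M$ bounds the centered kernel.

In this work we improve both bounds, under the same assumptions on the data, by allowing negative weights. Up to absolute constants, the variance becomes $\sigma^2/N_G$ and the deviation becomes $MR_G(u)$, where
$$\frac\nu3\le N_G\le \nu+\frac{\nu^2}{4},\qquad \frac u\nu\le R_G(u)\le4\sqrt{\frac u\nu}\quad(u\le\nu).$$
There are graphs that reach the better end of both ranges, so the new rates can be the squares of the old ones. We complement these bounds with lower bounds that hold for every graph.

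Concentration under network dependence has been studied extensively. Janson (2004) uses fractional colorings, and Ke (2026) uses edge colorings. The bounds of (Gavinsky et al., 2015; Wang et al., 2017) can be derived from the Hölder-type inequality of (Finner, 1992). Maurer (2022) proves Bernstein-type bounds for incomplete U-statistics. These results either concern nonnegative weights or use only the size of each term, so they gain nothing from cancellation. We show that no analysis of nonnegative weights can improve the worst-case rate $\sqrt{u/\nu}$.

Signed weights have a long history in linear models. Generalized least squares produces them in crossed random-effects models (Searle et al., 1992), and variances in two-way layouts are related to electrical networks and graph Laplacians (Tjur, 1991; Jochmans and Weidner, 2019). Our variance computation for kernels of degree one belongs to this tradition. The closest tail bound that is sensitive to signs is that of (Giné et al., 2000). It has two extra terms that make it too weak even on a matching, and Lemma 6 replaces them by a single smaller one.

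Section 2 fixes the setting. In Section 3 we construct the statistic and bound its variance. Section 4 contains the main theorem. In Section 5 we identify the optimal variance, and in Section 6 we prove lower bounds for all weight functions. Section 7 lists what remains open.

## 2. Preliminaries

Let $G=(V^{(1)}\cup V^{(2)},E)$ be a finite bipartite graph with matching number $\nu\ge2$. The letters $a$, $b$ and $v$ denote a vertex of $V^{(1)}$, a vertex of $V^{(2)}$ and an arbitrary vertex. The features $\{\phi_a\}$ and $\{\psi_b\}$ are two independent i.i.d. families, and the edge $e_i=ab$ carries the data point $X_i=(\phi_a,\psi_b)$.

Let $E^0$ be the set of ordered pairs $(i,j)$ with $e_i\cap e_j=\emptyset$. For a kernel $f$ and $(i,j)\in E^0$, let $\mu$ and $\sigma^2$ be the mean and variance of $f(X_i,X_j)$. A *model* consists of the two feature distributions and the kernel. It is *$M$-bounded* if $|f-\mu|\le M$.

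A *weight function* is any map $w:E^0\to\mathbb R$ whose sum $|w|=\sum w_{i,j}$ is nonzero. It defines the unbiased estimator
$$U(w)=\frac1{|w|}\sum_{(i,j)\in E^0}w_{i,j}f(X_i,X_j).$$
The weights may depend on $G$ but not on the model. Throughout, $u$ is a positive integer.

**Example 1** *Take $m$ active viewers and $m$ popular films, and join them by a $\Delta$-regular bipartite graph, where $1\le\Delta\le m$. Call these $2m$ vertices hubs. Give every hub $\Delta$ further neighbors of degree one. The graph has $3m\Delta$ edges. Every edge meets a hub, and each hub can be matched to one of its own leaves, so $\nu=2m$ whatever the value of $\Delta$.* □

This example raises three questions:

- Can a statistic profit from edges that do not enlarge the matching?
- If so, how concentrated can that statistic be?
- Could other weights, or another kind of estimator, do better?

## 3. Hoeffding's decomposition

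We start with weights on single edges. A vector $x\in\mathbb R^E$ is also regarded as a $V^{(1)}\times V^{(2)}$ matrix with zeros outside $E$. We write $\|x\|_2$ for its Euclidean norm and $\|x\|_{\rm op}$ for its largest singular value.

**Definition 1 (load and energy)** *The load of $v$ is $\ell_v=\sum_{e\ni v}x_e$, and the energy of $x$ is*
$$\mathcal E(x)=\sum_e x_e^2+\sum_v\ell_v^2 .$$
*We call $x$ normalized if $\sum_e x_e=1$.*

Let $g$ be a square-integrable function of one data point, with Hoeffding decomposition $g-\mathbb Eg=g_1(\phi)+g_2(\psi)+g_{12}(\phi,\psi)$. The variables $g_1(\phi_a)$, $g_2(\psi_b)$ and $g_{12}(\phi_a,\psi_b)$ are pairwise uncorrelated. Hence
$$\operatorname{var}\Big(\sum_i x_ig(X_i)\Big)=\mathbb Eg_1^2\sum_a\ell_a^2+\mathbb Eg_2^2\sum_b\ell_b^2+\mathbb Eg_{12}^2\sum_ex_e^2\le\mathcal E(x)\operatorname{var}(g).\tag{1}$$
Negative weights help because they can cancel the loads.

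Fix a normalized $x$ and write $\mathcal E=\mathcal E(x)$. By König's theorem, $G$ has a vertex cover $C$ of size $\nu$, and
$$1=\sum_{v\in C}\ell_v-\sum_{e\subseteq C}x_e .\tag{2}$$
The last sum runs over a submatrix with at most $\nu^2/4$ entries. Therefore
$$1\le\sqrt{\nu\mathcal E}+\frac\nu2\|x\|_{\rm op}\qquad\text{and}\qquad 1\le\Big(\nu+\frac{\nu^2}4\Big)\mathcal E\le\frac34\nu^2\mathcal E.\tag{3}$$

To pass to degree two, we use $x$ in one argument of the kernel and a matching in the other. We then subtract the statistic of the matching, which cancels its first-order error.

Let $\mathcal M$ index a maximum matching. For $j\in\mathcal M$ with $e_j=ab$, define:

- $x^{-j}$, obtained from $x$ by setting to zero the weights of all edges that meet $e_j$;
- $c_j=\ell_a+\ell_b-x_{ab}$, the total weight removed;
- $y^j$, the uniform probability vector on $\mathcal M\setminus\{j\}$.

Our statistic is
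$$U_x=\frac1\nu\sum_{j\in\mathcal M}\sum_i\big(x^{-j}_i+c_jy^j_i\big)\big(f(X_i,X_j)+f(X_j,X_i)\big)-\frac1{\nu(\nu-1)}\sum_{\substack{i,j\in\mathcal M\\ i\ne j}}f(X_i,X_j).\tag{4}$$
Only disjoint pairs receive weight, and the weights sum to $2-1=1$. Thus $U_x$ is a weighted U-statistic.

Symmetrizing $f$ leaves $U_x$ and $\mu$ unchanged and increases neither $\sigma$ nor $M$. We may therefore assume that $f$ is symmetric and that $\mu=0$. Put $f_1(z)=\mathbb Ef(z,X_1)$ and $h(z,z')=f(z,z')-f_1(z)-f_1(z')$. Both parts of (4) contain the term $\frac2\nu\sum_{j\in\mathcal M}f_1(X_j)$, and so
$$U_x=\frac2\nu\sum_{j\in\mathcal M}(Z_j+c_jY_j)-H,\tag{5}$$
where
$$Z_j=\sum_ix^{-j}_i\big(f(X_i,X_j)-f_1(X_j)\big),\qquad Y_j=\sum_iy^j_i\big(f(X_i,X_j)-f_1(X_j)\big),$$
$$H=\binom\nu2^{-1}\sum_{\substack{i,j\in\mathcal M\\ i<j}}h(X_i,X_j).$$

Passing from $x$ to $x^{-j}$ changes each surviving load by at most one deleted entry, and different loads involve different entries. Also $\sum_jc_j^2\le3\mathcal E$, since the edges of $\mathcal M$ are disjoint. Together with (3), this gives
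$$\mathcal E(x^{-j})\le2\mathcal E,\qquad \frac1\nu\sum_{j}\frac{|c_j|}{\sqrt{\nu-1}}\le\sqrt{\frac{3\mathcal E}2},\qquad\binom\nu2^{-1/2}\le\frac2\nu\le\sqrt{3\mathcal E}.\tag{6}$$

Conditioning on $X_j$ and using (1), we get $\mathbb EZ_j^2\le2\sigma^2\mathcal E$. Likewise $\mathbb EY_j^2\le\sigma^2/(\nu-1)$, by conditional independence. The terms of $H$ are uncorrelated and $\mathbb Eh^2\le\sigma^2$, so $\mathbb EH^2\le3\sigma^2\mathcal E$. Since $(2\sqrt2+\sqrt6+\sqrt3)^2<50$, the triangle inequality in (5) proves the following.

**Theorem 2** *For every normalized $x$, the statistic $U_x$ is unbiased and $\operatorname{var}(U_x)\le50\,\sigma^2\mathcal E(x)$.*

## 4. Concentration inequalities: a convex program method

We first recall the bound to be improved. A weight function is *vertex-bounded* if it is nonnegative and the pairs containing any given vertex have total weight at most one. For such $w$, Theorem 4 of (Wang et al., 2015) states that $\operatorname{var}(U(w))\le\sigma^2/|w|$ and that, in an $M$-bounded model,
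$$\Pr[U(w)-\mu\ge t]\le\exp\Big(-\frac{|w|t^2}{2M^2}\Big).\tag{7}$$
Each pair of disjoint edges contains at least two vertices of the cover $C$, so $|w|\le\nu/2$. Equal weights on the pairs of a maximum matching attain this value. The smallest deviation that (7) certifies at level $e^{-u}$ is therefore $2M\sqrt{u/\nu}$.

For signed weights we need a quantity that is sensitive to cancellation.

**Definition 3 (radius)** *Let $\kappa_u(x)$ be the maximum of $\sum_{a\in A,\,b\in B}|x_{ab}|$ over $A\subseteq V^{(1)}$ and $B\subseteq V^{(2)}$ with $|A|,|B|\le u$. The radius of $x$ at level $u$ is*
$$r_u(x)=\sqrt{u\,\mathcal E(x)}+u\|x\|_{\rm op}+\kappa_u(x).$$

The main theorem reads as follows.

**Theorem 4** *Let $x$ be normalized. In every $M$-bounded model and for every $u$,*
$$\Pr\big[U_x-\mu\ge17M\,r_u(x)\big]\le e^{-u}.$$
*The same bound holds for $\mu-U_x$.*

Since $r_u$ is a norm, the best $x$ solves the convex program
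$$R_G(u)=\min_x\ r_u(x)\qquad\text{s.t.}\quad\sum_ex_e=1.\tag{8}$$
For $u\le\nu$ we have
$$\frac u\nu\le R_G(u)\le4\sqrt{\frac u\nu}.\tag{9}$$
For the lower bound, multiply the first inequality of (3) by $u/\nu$. For the upper bound, take $x$ uniform on $\mathcal M$, so that $r_u(x)=\sqrt{3u/\nu}+2u/\nu$. With this choice $U_x$ is the equally weighted statistic of the matching. Our family thus contains an optimal vertex-bounded statistic, for which (7) remains available with its original constant.

The term $\kappa_u$ may be costly to evaluate. However, both $\|x\|_{\rm op}$ and $\kappa_u(x)/u$ are at most $\Lambda(x)=\max_v\sum_{e\ni v}|x_e|$. Minimizing $\sqrt{u\mathcal E(x)}+2u\Lambda(x)$ is a second-order cone program. It already yields the upper bound in (9) and the gain in the next example.

**Example 2** *In the graph of Example 1, give weight $1/(m\Delta)$ to every pendant edge and weight $-1/(m\Delta)$ to every edge between hubs. This $x$ is normalized and every hub has load zero. We get $\mathcal E(x)=5/(m\Delta)$ and $\Lambda(x)=2/m$, so*
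$$r_u(x)\le\sqrt{\frac{5u}{m\Delta}}+\frac{4u}m.$$
*For $\Delta=m$ this is at most $13u/\nu$. A single statistic then has variance $O(\sigma^2/\nu^2)$ and satisfies, for all $t>0$,*
$$\Pr[U_x-\mu\ge t]\le\exp\Big(-\Big\lfloor\frac{\nu t}{221M}\Big\rfloor\Big).$$
*The corresponding guarantees of (Wang et al., 2015) are $2\sigma^2/\nu$ and $\exp(-\nu t^2/(4M^2))$.* □

To prove Theorem 4, we condition on the bad event and use the chain rule for entropy, an idea due to Marton (1986).

Let $\xi_0,\dots,\xi_n$ be independent with laws $P_0,\dots,P_n$. Let $\mathcal A$ be an event with $\Pr[\mathcal A]\ge e^{-u}$, and put $Q=\Pr[\,\cdot\mid\mathcal A]$. For $k\ge1$, let $q_k$ be the density, with respect to $P_k$, of the conditional law of $\xi_k$ under $Q$ given $\xi_0,\dots,\xi_{k-1}$. Set
$$D_k=\int q_k\log q_k\,dP_k,\qquad\Sigma=\sum_{k\ge1}D_k.$$
These quantities are random. Pinsker's inequality says that $\|q_k-1\|_1\le\sqrt{2D_k}$. For a function $g$ of two of the variables, $g[q,q']$ denotes the integral of $g(z,z')q(z)q'(z')$ against the product of their laws.

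**Lemma 5** *We have $\mathbb E_Q\Sigma\le u$ and $\mathbb E_Q\Sigma^2\le24u^2$. Moreover, for $1\le k<l\le n$, let $x_{kl}$ be real numbers and let $g_{kl}$ be bounded functions, possibly depending on $\xi_0$. If every $g_{kl}(\cdot,z')$ takes values in an interval of length $2L$, then*
$$\mathbb E_Q\sum_{k<l}x_{kl}\big(g_{kl}(\xi_k,\xi_l)-g_{kl}[q_k,q_l]\big)\le L\|x\|_2\sqrt{2u}.\tag{10}$$

**Proof** Let $\mathcal F_k=\sigma(\xi_0,\dots,\xi_k)$ and $W_k=-\log\Pr[\mathcal A\mid\mathcal F_k]\ge0$. Then $\log q_k(\xi_k)=W_{k-1}-W_k$, so
$$\mathbb E_Q\Big[\sum_{l\ge k}D_l\,\Big|\,\mathcal F_{k-1}\Big]\le W_{k-1}.\tag{11}$$
Since $\mathbb E_Qe^{W_0}\le1/\Pr[\mathcal A]$, Jensen's inequality gives $\mathbb E_Q\Sigma\le\mathbb E_QW_0\le u$.

Let $W^*=\max_kW_k$. Stopping at the first $k$ with $W_k>u+s$ shows that $Q[W^*>u+s]\le e^{u}e^{-u-s}=e^{-s}$. Hence $\|W^*\|_{L^2(Q)}\le u+\sqrt2$. Also $\Sigma\in L^2(Q)$, because $D_k\le W^*$.

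We now use the energy argument of (Garsia, 1973). We have $\Sigma^2\le2\sum_kD_k\sum_{l\ge k}D_l$, and $D_k$ is $\mathcal F_{k-1}$-measurable. So (11) gives $\mathbb E_Q\Sigma^2\le2\mathbb E_Q[\Sigma W^*]$. By the Cauchy–Schwarz inequality, $\mathbb E_Q\Sigma^2\le4(u+\sqrt2)^2\le24u^2$.

For (10), define
$$\Gamma_l(z')=\sum_{k<l}x_{kl}\Big(g_{kl}(\xi_k,z')-\int g_{kl}(z,z')q_k(z)\,dP_k(z)\Big).$$
The left side of (10) equals $\sum_l\mathbb E_Q\int\Gamma_lq_l\,dP_l$. For fixed $z'$, the summands of $\Gamma_l(z')$ are martingale differences under $Q$. Hoeffding's lemma (Hoeffding, 1963) therefore gives
$$\mathbb E_Qe^{\lambda\Gamma_l(z')}\le\exp\Big(\frac{\lambda^2L^2}2\sum_{k<l}x_{kl}^2\Big).$$
For $\lambda>0$, the entropy inequality states that $\lambda\int\Gamma_lq_l\,dP_l\le D_l+\log\int e^{\lambda\Gamma_l}dP_l$. Take expectations, apply Jensen's inequality to the logarithm, and sum over $l$. The left side of (10) is then at most $u/\lambda+\lambda L^2\|x\|_2^2/2$. Optimizing over $\lambda$ finishes the proof. □

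The next lemma treats kernels of degree one.

**Lemma 6** *Let $x\in\mathbb R^E$ and $|g|\le1$, where $g$ may depend on a variable $\xi_0$ that is independent of the features. If $\Pr[\mathcal A]\ge e^{-u}$, then*
$$\mathbb E\Big[\sum_{ab\in E}x_{ab}\big(g(\phi_a,\psi_b)-g[1,1]\big)\,\Big|\,\mathcal A\Big]\le2\sqrt{u\mathcal E(x)}+2u\|x\|_{\rm op}+8\kappa_u(x).$$

For comparison, the inequality of (Giné et al., 2000) for degenerate kernels has, in place of $\kappa_u(x)$, the sum of $u^2\max_e|x_e|$ and $u^{3/2}$ times the largest Euclidean norm of a row or column. Each of these two terms is at least $\kappa_u(x)$.

**Proof** Apply Lemma 5 with the vertices of $V^{(1)}$ listed first. By (10), replacing $g(\phi_a,\psi_b)$ by $g[q_a,q_b]$ costs at most $\|x\|_2\sqrt{2u}$. Next,
$$g[q_a,q_b]-g[1,1]=g[q_a-1,1]+g[1,q_b-1]+g[q_a-1,q_b-1].$$
After summing against $x$, the first two terms contribute at most
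$$\mathbb E_Q\sum_v|\ell_v|\sqrt{2D_v}\le\|\ell\|_2\sqrt{2u}.$$
The total so far is at most $2\sqrt{u\mathcal E(x)}$.

For the last term, write $q_v-1=\beta_v+s_v$, where $\beta_v=\min\{q_v,2\}-1$ and $s_v=(q_v-2)_+$. The function $\varphi(q)=q\log q-q+1$ increases on $[1,\infty)$ and satisfies the standard bound $\varphi(q)\ge3(q-1)^2/(2q+4)$. Its tangent at $q=e$ shows that $\varphi(q)\ge q-2$. Hence
$$\|\beta_v\|_2^2\le3D_v,\qquad\|s_v\|_1\le\min\{1,D_v\},\qquad\|s_v\|_1\le\tfrac12\|q_v-1\|_1\le\sqrt{D_v/2}.$$
Now split
$$g[q_a-1,q_b-1]=g[\beta_a,q_b-1]+g[s_a,\beta_b]+g[s_a,s_b].$$

The first term is the $L^2$ inner product of $\beta_a$ with a function that does not depend on $a$ and has norm at most $\sqrt{2D_b}$. The second is the inner product of $\beta_b$ with a function that does not depend on $b$ and has norm at most $\sqrt{D_a/2}$. For vectors in a Hilbert space,
$$\Big|\sum x_{ab}\langle\eta_a,\eta_b\rangle\Big|\le\|x\|_{\rm op}\Big(\sum_a\|\eta_a\|^2\sum_b\|\eta_b\|^2\Big)^{1/2}.$$
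Put $\Sigma_1=\sum_aD_a$ and $\Sigma_2=\sum_bD_b$. The first two terms together contribute at most
$$\big(\sqrt6+\sqrt{3/2}\big)\|x\|_{\rm op}\sqrt{\Sigma_1\Sigma_2}\le2\|x\|_{\rm op}\Sigma,$$
which has mean at most $2u\|x\|_{\rm op}$.

A vector with entries in $[0,1]$ and sum at most $u$ is a convex combination of indicators of sets of size at most $u$. The third term therefore contributes at most
$$\sum|x_{ab}|\,\|s_a\|_1\|s_b\|_1\le\kappa_u(x)\Big(1+\frac{\Sigma_1}u\Big)\Big(1+\frac{\Sigma_2}u\Big)\le\kappa_u(x)\Big(1+\frac\Sigma{2u}\Big)^2.$$
By Lemma 5, its mean is at most $(1+1+6)\kappa_u(x)$. □

**Proof of Theorem 4** Assume that $f$ is symmetric, $\mu=0$ and $M=1$. Let $\Pr[\mathcal A]\ge e^{-u}$. We bound the conditional mean of each part of (5).

*The terms $Z_j$.* Apply Lemma 6 to $x^{-j}$ on the graph without the endpoints of $e_j$, taking $\xi_0=X_j$ and $g=f(\cdot,X_j)$. Deleting a row and a column increases neither $\|\cdot\|_{\rm op}$ nor $\kappa_u$. By (6),
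$$\mathbb E[Z_j\mid\mathcal A]\le2\sqrt{2u\mathcal E}+2u\|x\|_{\rm op}+8\kappa_u(x).$$

*The terms $Y_j$.* Given $X_j$, the variable $Y_j$ is an average of $\nu-1$ independent centered variables, each with a range of length at most two. So $\mathbb Ee^{\lambda Y_j}\le e^{\lambda^2/(2(\nu-1))}$ for all real $\lambda$, and Jensen's inequality gives $|\mathbb E[Y_j\mid\mathcal A]|\le\sqrt{2u/(\nu-1)}$. By (6), these terms contribute at most $2\sqrt{3u\mathcal E}$ to (5).

*The term $H$.* Apply Lemma 5 to the independent variables $X_i$, $i\in\mathcal M$, with the function $-h$ and $L=2$. By (6) and (10), replacing $h(X_i,X_j)$ by $h[q_i,q_j]$ costs at most $2\sqrt{6u\mathcal E}$. Since $h[q_i,q_j]=f[q_i-1,q_j-1]$, Pinsker's inequality gives $|h[q_i,q_j]|\le D_i+D_j$. Also $|h|\le3$. The mean of what remains is therefore at most
$$\min\Big\{\frac{2u}\nu,3\Big\}\le\min\Big\{\frac{2u}\nu,3\Big\}\Big(\sqrt{\nu\mathcal E}+\frac\nu2\|x\|_{\rm op}\Big)\le\sqrt{6u\mathcal E}+u\|x\|_{\rm op},$$
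where we used (3).

Adding the three estimates,
$$\mathbb E[U_x\mid\mathcal A]\le\big(4\sqrt2+2\sqrt3+3\sqrt6\big)\sqrt{u\mathcal E}+5u\|x\|_{\rm op}+16\kappa_u(x)<17\,r_u(x).$$
Hence the event $\{U_x\ge17r_u(x)\}$ has probability less than $e^{-u}$. For the lower tail, replace $f$ by $-f$. □

## 5. Minimum variance: an electrical network method

Add to $G$ a source joined to all of $V^{(1)}$ and a sink joined to all of $V^{(2)}$, and regard every edge as a unit resistor. A normalized $x$ is then a unit flow from the source to the sink, and $\mathcal E(x)$ is its electrical energy. A negative weight is a current running from $V^{(2)}$ back to $V^{(1)}$.

Let $N_G$ be the effective conductance between the source and the sink. The principles of Thomson and Dirichlet (see Doyle and Snell, 1984) state that the least energy of a unit flow is $1/N_G$, and that
$$N_G=\min_\tau\ \sum_a(1-\tau_a)^2+\sum_{ab\in E}(\tau_a-\tau_b)^2+\sum_b\tau_b^2.\tag{12}$$
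The minimizing potential $\tau$ takes values in $[0,1]$, and the optimal flow is $x^*_{ab}=(\tau_a-\tau_b)/N_G$. Both are found by solving one linear system.

The uniform vector on a maximum matching has energy $3/\nu$. With (3), this gives $\nu/3\le N_G\le\nu+\nu^2/4$. Furthermore, $\|x\|_{\rm op}$ and $\kappa_u(x)/u$ are always at most $\|x\|_2$. Theorems 2 and 4 thus have the following consequence.

**Corollary 7** *The statistic $U_{x^*}$ has variance at most $50\sigma^2/N_G$. In an $M$-bounded model, $\Pr[U_{x^*}-\mu\ge51Mu/\sqrt{N_G}]\le e^{-u}$ for every $u$.*

We now show that $N_G$ cannot be improved. By an *estimator* we mean any measurable function of the observed kernel values $\{f(X_i,X_j)\}_{(i,j)\in E^0}$. It may depend on $G$ and $M$, and it may be nonlinear or biased.

**Theorem 8** *For every estimator $\hat\mu$ and every $0<t\le M/12$, there is an $M$-bounded model in which*
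$$\Pr[|\hat\mu-\mu|\ge t]\ge\frac18\exp\Big(-\frac{144N_Gt^2}{M^2}\Big).$$

**Proof** We use Le Cam's two-point method. All variables $\xi$ below are independent with density $\rho(z)=\cos^2(\pi z/2)$ on $[-1,1]$. Let $\phi_a=(\xi_a,\xi_{a,1},\dots,\xi_{a,n})$ and $\psi_b=(\xi_b,I_b)$, where $I_b$ is an independent uniform index in $\{1,\dots,n\}$. Put $s=6t/M\le1/2$. For $\theta\in\{0,s\}$, define
$$g(\phi_a,\psi_b)=\frac M3\big(\theta+\xi_a+\xi_{a,I_b}+\xi_b\big),\qquad f(X_i,X_j)=\frac{g(X_i)+g(X_j)}2.$$
Both models are $M$-bounded, and their means differ by $2t$.

For large $n$, the indices $I_b$ are distinct with probability at least $1/2$. Condition on such indices, so that each edge has its own independent noise variable. The observations for $\theta=s$ are then obtained from those for $\theta=0$ by shifting $\xi_a$, $\xi_{a,I_b}$ and $\xi_b$ by $s(1-\tau_a)$, $s(\tau_a-\tau_b)$ and $s\tau_b$, respectively. Each shift is at most $1/2$ in absolute value, and by (12) their squares sum to $s^2N_G$.

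Since $\int((\sqrt\rho)')^2=\pi^2/4$, the Hellinger affinity between $\rho$ and its shift by $z$ is at least $1-\pi^2z^2/8$. This is at least $e^{-2z^2}$ for $|z|\le1/2$. Affinities multiply over independent coordinates and do not decrease under measurable maps. The two laws of the observations thus have affinity at least $e^{-2s^2N_G}$.

By Le Cam's inequality, the two error probabilities of any test sum to at least half the squared affinity. So in one of the two models, the conditional probability of $|\hat\mu-\mu|\ge t$ is at least $\frac14e^{-4s^2N_G}$. The two conditional laws are the same for all choices of distinct indices, and removing the conditioning costs a factor of at most two. □

Take $t=M/(15\sqrt{N_G})$, which is allowed because $N_G\ge2/3$. Every estimator then has, in some model, mean squared error at least $cM^2/N_G\ge c\sigma^2/N_G$, for an absolute $c>0$. The variance in Corollary 7 is therefore optimal for every graph, up to a constant.

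Theorem 8 also shows that Theorem 4 is optimal among all estimators, up to constants, whenever $u\le N_G$ and $R_G(u)$ is of order $\sqrt{u/N_G}$. In Example 2 we have $m\Delta/5\le N_G\le|V^{(1)}|\le2m\Delta$, so $R_G(u)$ has this order for $u\le m/\Delta$.

## 6. Lower bounds: a duality method

It remains to compare (8) with other weight functions at all confidence levels. We use kernels $f(X_i,X_j)=M(g(X_i)+g(X_j))/2$ with $|g|\le1$ and $\mathbb Eg=0$. They are $M$-bounded, and for every weight function $w$,
$$U(w)=M\sum_ix_ig(X_i),\qquad x_i=\frac1{2|w|}\sum_j(w_{i,j}+w_{j,i}).\tag{13}$$
This $x$ is normalized, and it is nonnegative if $w$ is.

Below, $\varepsilon$ denotes a vector of independent uniform signs. Estimates of the following kind are well known (see Latała, 1999). We include the short proof.

**Lemma 9** *Let $F$ be a homogeneous multilinear polynomial of degree one or two. If $c$ has entries in $[-1,1]$ and $p\ge\max\{2,\|c\|_2^2\}$, then $\Pr[|F(\varepsilon)|\ge|F(c)|/6]\ge e^{-3p}$.*

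**Proof** The density $L=\prod_k(1+c_k\varepsilon_k)$ satisfies $\mathbb E[FL]=F(c)$ and $\|L\|_{p/(p-1)}\le(\mathbb EL^2)^{1/p}\le e$. By Hölder's inequality, $\|F\|_p\ge|F(c)|/e$. Hypercontractivity (Bonami, 1970) gives $\|F\|_{2p}\le\frac{2p-1}{p-1}\|F\|_p\le3\|F\|_p$. The Paley–Zygmund inequality for $|F|^p$ now yields
$$\Pr\big[|F|\ge\|F\|_p/2\big]\ge(1-2^{-p})^23^{-2p}\ge e^{-3p}.\qquad\square$$

We first show that negative weights are necessary for any improvement in rate.

**Proposition 10** *For every graph there is an $M$-bounded model in which every nonnegative $w$ satisfies $\operatorname{var}(U(w))\ge M^2/(4\nu)$ and, for $u\le\nu$,*
$$\Pr\Big[|U(w)-\mu|\ge\frac M{12}\sqrt{\frac u\nu}\Big]\ge e^{-6u}.$$

**Proof** Take $g=(\varepsilon_a+\varepsilon_b)/2$, so that $U(w)=\frac M2\sum_v\ell_v\varepsilon_v$. By (2), $\sum_{v\in C}\ell_v\ge1$. The variance bound follows from the Cauchy–Schwarz inequality. For the tail, apply Lemma 9 with $c=\sqrt{u/\nu}\,\mathbf 1_C$ and $p=2u$. □

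Finally, no real weights can do substantially better than (8).

**Theorem 11** *For every graph, every real weight function $w$ and every $u$, there is an $M$-bounded model in which*
$$\Pr\Big[|U(w)-\mu|\ge\frac M{240}\min\{1,R_G(u)\}\Big]\ge\exp(-13u-2u\log u).$$

**Proof** Let $M=1$, let $x$ be as in (13), and put $t=\min\{1,R_G(u)\}$. Call a vector $c$, indexed by vertices or by edges, *admissible* if its entries lie in $[-1,1]$ and $\|c\|_2^2\le4u$. Let $\delta$ be the largest of
$$\max_c\Big|\sum_v\ell_vc_v\Big|,\qquad\max_c\Big|\sum_ex_ec_e\Big|,\qquad\max_c\Big|\sum_{ab}x_{ab}c_ac_b\Big|,\qquad\kappa_u(x),\tag{14}$$
where the maxima run over admissible vectors.

*Step 1: a deviation of $\delta/12$ has the required probability.* We choose $g$ according to which quantity in (14) equals $\delta$, and apply Lemma 9 with $p=4u$.

- For the first quantity, take $g=(\varepsilon_a+\varepsilon_b)/2$.
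- For the second, take $g=\varepsilon_{a,I_b}$, with indices $I_b$ as in the proof of Theorem 8. They are distinct with probability at least $1/2$, and in that case the edges carry independent signs.
- For the third, take $g=\varepsilon_a\varepsilon_b$.
- For the fourth, let $A$ and $B$ attain $\kappa_u(x)$. Give each $a\in V^{(1)}$ an independent uniform label $J_a\in A$, and each $b\in V^{(2)}$ an independent uniform label $J_b\in B$. Take $g=\varepsilon_a\varepsilon_b\operatorname{sgn}(x_{J_aJ_b})$. With probability at least $u^{-2u}$, every vertex of $A\cup B$ is its own label. Given such labels, $U(w)$ is a quadratic form in $\varepsilon$ whose value at $\mathbf 1_{A\cup B}$ is $\kappa_u(x)$.

In each case $\Pr[|U(w)|\ge\delta/12]\ge\frac12u^{-2u}e^{-12u}$. It remains to prove that $t\le20\delta$.

*Step 2: from scalars to vectors.* Let $K$ be the supremum of $|\sum x_{ab}\langle\eta_a,\eta_b\rangle|$ over Hilbert space vectors with $\|\eta_v\|\le1$ and $\sum_v\|\eta_v\|^2\le4u$. We claim that $K\le10\delta$. We follow the truncation proof of Grothendieck's inequality (see Alon and Naor, 2006).

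Realize the $\eta_v$ as centered jointly Gaussian variables, and let $T_v$ be $\eta_v$ clipped to $[-2,2]$. Since $|\eta_v-T_v|\le\eta_v^2/8$, the $L^2$ norms satisfy $\|\eta_v-T_v\|\le\|\eta_v\|/4$ and $\|T_v\|\le\|\eta_v\|$. Write
$$\eta_a\eta_b=T_aT_b+(\eta_a-T_a)\eta_b+T_a(\eta_b-T_b).$$
Sum against $x$ and take expectations. By homogeneity, the first term contributes at most $\delta\,\mathbb E\max\{4,\sum_vT_v^2/(4u)\}\le5\delta$. Each of the other two contributes at most $K/4$. Thus $K\le5\delta+K/2$, and the claim follows since $K$ is finite.

*Step 3: a dual certificate.* By (8), $t\sum_ey_e\le r_u(y)$ for all $y\in\mathbb R^E$. By the Hahn–Banach theorem, this linear functional is a sum of three functionals, each dominated by one term of $r_u$. The dual of the operator norm is the nuclear norm, so the second functional can be factored by a singular value decomposition. We obtain
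$$t=\alpha_a+\alpha_b+\gamma_{ab}+\langle\eta_a,\eta_b\rangle+\zeta_{ab}\qquad\text{for all }ab\in E,\tag{15}$$
where
$$\|\alpha\|_2^2+\|\gamma\|_2^2\le u,\qquad\sum_v\|\eta_v\|^2\le2u,\qquad\Big|\sum_e\zeta_ey_e\Big|\le\kappa_u(y)\ \text{ for all }y.$$
In particular, $|\zeta_e|\le1$.

Let $s$ be the indicator of the vertices with $|\alpha_v|>1$ or $\|\eta_v\|>1$. There are at most $3u$ of them. Put $\bar s=1-s$ and $\alpha'_v=ts_v+\bar s_v\alpha_v$. Multiply (15) by $\bar s_a\bar s_b$ and add $t(s_a+s_b-s_as_b)$ to both sides. This gives
$$t=(\alpha'_a+\alpha'_b)-\big(ts_as_b+\bar s_a\alpha_as_b+s_a\bar s_b\alpha_b\big)+\bar s_a\bar s_b\gamma_{ab}+\langle\bar s_a\eta_a,\bar s_b\eta_b\rangle+\bar s_a\bar s_b\zeta_{ab}.$$
Now sum against $x$, whose entries add up to one. The five terms on the right are bounded as follows.

- The vector $\alpha'$ is admissible, so the first term gives at most $\delta$.
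- Each of the three products has the form $c_ac_b$ with $c$ admissible. Together they give at most $3\delta$.
- By (15), $|\bar s_a\bar s_b\gamma_{ab}|\le5$. One fifth of this vector is admissible, so it gives at most $5\delta$.
- The inner products give at most $10\delta$, by Step 2.
- The last term gives at most $\kappa_u(x)\le\delta$.

Hence $t\le20\delta$. □

## 7. Conclusion

On a bipartite network, the matching number limits statistics with nonnegative weights, but the data can support much more accurate estimates. With weights of both signs, the optimal variance is determined, up to a constant, by the conductance $N_G$. Program (8) describes the best deviation bound among weighted U-statistics.

We did not optimize the constants, and three questions remain open. Theorems 4 and 11 differ by a factor $\log u$ in the exponent, which arises only from the term $\kappa_u$. Optimality against nonlinear estimators is proved only for the variance and for the range described in Section 5. Finally, we treated bipartite graphs and kernels of degree two, and the analogous program for $k$-partite hypergraphs has yet to be found.
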